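\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\bestk}{Best-$k$-Arm}
\newcommand{\algo}{\textsf{Bilateral-Certification}}
\newcommand{\inst}{\mathcal{I}}
\newcommand{\alg}{\mathbb{A}}
\newcommand{\cuts}{\mathcal{C}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hbig}{H^{\textsf{large}}}
\newcommand{\hsma}{H^{\textsf{small}}}
\newcommand{\good}{\mathcal{E}^{\textsf{good}}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Observation}{Observation}[section]
\newtheorem{Fact}{Fact}[section]

\title{Nearly Tight Sample Complexity Bounds\\ for Top-$k$ Arm Selection with Known Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

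\begin{document}
\maketitle

\begin{abstract}
\bestk{} asks for the $k$ arms of largest mean among $n$ stochastic arms. How many samples are needed if the means are announced in advance and only their assignment to the arms is hidden? We answer this within doubly-logarithmic factors, for every Gaussian instance, every $k$, and every error probability $\delta\le1/n$. The answer is the cost of the cheapest schedule for discarding blocks of arms from the two ends of the ranking. The gaps do not determine it even approximately: widening them by at most a factor of two can make an instance polynomially harder. The lower bound extracts a schedule from the sample counts of an arbitrary algorithm. It loses a factor $\ln\ln n$, and we show that this loss is unavoidable. The same formula gives the instance-wise cost of solving many copies of an instance when no promise is made about the means.
\end{abstract}

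\section{INTRODUCTION}

In a pure exploration bandit problem, an agent samples from several distributions until it can answer a question about their means. A basic example is \bestk{}, where the answer is the set of the $k$ largest arms. Chen, Li and Qiao~\cite{CLQ17} regard an instance as a uniformly shuffled list of arms. They show that its sample complexity is $H\ln\delta^{-1}+\hbig+\hsma$ up to doubly-logarithmic factors. Here $H$ is the sum of the inverse squared gaps, and the other two terms do not depend on $\delta$.

The two parts of their lower bound have different origins. The terms $\hbig$ and $\hsma$ must be paid by any algorithm that succeeds on the shuffles of the given list. The term $H\ln\delta^{-1}$, from~\cite{CLKLC14}, comes from requiring success on other lists as well. When $\delta\le1/n$, this term absorbs the other two. So in the usual high-probability regime, the bound does not say how hard the instance itself is. That is the question we study.

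\begin{Definition}[Instance]
An instance $\inst$ consists of an integer $k$ and $n$ unit-variance Gaussian arms with means $1/2\ge\mu_1\ge\dots\ge\mu_n\ge0$, where $\mu_k>\mu_{k+1}$. The arms are presented in uniformly random order. The index $i$ is the \emph{rank} of an arm. Ranks up to $k$ are \emph{top}, and the others are \emph{bottom}.
\end{Definition}

\begin{Definition}[Informed Algorithms]
An informed algorithm is given $k$ and $\mu_1,\dots,\mu_n$, but not the order of the arms. $K(\inst,\delta)$ is the infimum of the expected number of samples over informed algorithms that return the top arms with probability at least $1-\delta$.
\end{Definition}

For $k=1$ it is enough to find a candidate at constant confidence and to verify only that arm~\cite{MT04,SJR17}. One might guess that in general it is enough to verify either the top arms or the bottom arms, whichever is cheaper. This guess fails by polynomial factors.

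\subsection{Our Results}

Unless stated otherwise, $n\ge16$ and $\delta\le1/n$. We write $L=\ln\delta^{-1}$. Hidden constants are absolute.

\subsubsection{Notations}

\textbf{Gaps and distances.} Let $[a:z]=\{a,\dots,z\}$. The gap $\Delta_i$ is $\mu_i-\mu_{k+1}$ for a top rank and $\mu_k-\mu_i$ for a bottom rank, and $H=\sum_i\Delta_i^{-2}$. For a set $U$ of ranks and $i\notin U$, let $d_q(i,U)$ be the $q$-th smallest of the numbers $|\mu_i-\mu_w|$, $w\in U$. Define
\[
v(i,U)=\frac1{d_1(i,U)^2},\qquad s(i,U)=\max_{1\le q\le|U|}\frac{\ln(1+q)}{d_q(i,U)^2},
\]
with $1/0=\infty$ and with both quantities zero for $U=\emptyset$. Up to constant factors and an additive $O(H)$, we have $\hbig=\sum_{i\le k}s(i,[k+1:n])$ and $\hsma=\sum_{i>k}s(i,[1:k])$.

\textbf{Cuts and schedules.} Cut $c$ separates the ranks $[1:c]$ from $[c+1:n]$. It is \emph{proper} if $\mu_c>\mu_{c+1}$.

\begin{Definition}[Schedule]
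A schedule is a chain of intervals $[1:n]=W_0\supsetneq W_1\supsetneq\dots\supsetneq W_m$ in which $W_j$ is one of the two nonempty pieces that a proper cut $c_j$ makes of $W_{j-1}$, and $c_m=k$. Let $O_j=W_{j-1}\setminus W_j$. The \emph{verification cost} and the \emph{search cost} of the schedule are
\[
V=\sum_{i\in W_1}\ \max_{j\ge1:\ i\in W_j}v(i,O_j),\qquad S=\sum_{j=1}^m\sum_{b\in O_j}s(b,W_j).
\]
Let $\Phi(\inst,\delta)$ be the minimum of $V\ln\delta^{-1}+S$ over all schedules.
\end{Definition}

Step $j$ discards the block $O_j$. The arms that stay are certified, at high confidence, not to belong to $O_j$. Once $|W_j|$ arms are certified, the others belong to $O_j$ by counting, so their cost at this step does not involve $\delta$. The list of remaining means is then known again, and the next step may discard from the opposite end.

Set $W_{m+1}=\emptyset$. An arm $i\in W_{j-1}\setminus W_j$ contributes $Lv(i,[1:n]\setminus W_{j-1})+s(i,W_j)$ to $VL+S$. Hence $\Phi$ is a shortest-path distance in a graph on $O(n^2)$ intervals, and can be computed in polynomial time.

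\subsubsection{Lower Bound}

\begin{Theorem}\label{theo:lb}
For every instance, $K(\inst,\delta)=\Omega\left(\Phi(\inst,\delta)/\ln\ln n\right)$.
\end{Theorem}

\subsubsection{Upper Bound}

\begin{Theorem}\label{theo:ub}
For every instance and every schedule, some informed algorithm errs with probability at most $\delta$ and takes $O(V\ln\delta^{-1}+S\ln\ln n)$ samples in expectation. In particular, $K(\inst,\delta)=O(\Phi(\inst,\delta)\ln\ln n)$. This also holds for $1$-sub-Gaussian arms.
\end{Theorem}

Table~\ref{tab:prev} compares these bounds with earlier ones. The next theorem shows that no formula in the approximate gaps can replace $\Phi$, that long schedules are needed, and that Theorem~\ref{theo:lb} cannot be improved.

\begin{Theorem}\label{theo:ex}
Each of the following occurs for arbitrarily large $n$.
\begin{enumerate}
\item Two instances $\inst,\inst'$ with the same $n$ and $k$ have gaps $\Delta_i\le\Delta_i'\le2\Delta_i$, and yet
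\[
K(\inst,\delta)=O(n^{2/3}L+n\ln^2n),\qquad K(\inst',\delta)=\Omega(nL/\ln\ln n).
\]
\item For a given $m\ge2$, every schedule with fewer than $m$ cuts has verification cost $\Omega(n^{1/m}/m)$ times that of some schedule with $m$ cuts.
\item $\limsup_{\delta\to0}K(\inst,\delta)/\Phi(\inst,\delta)=O(1/\ln\ln n)$.
\end{enumerate}
\end{Theorem}

The formula also matters when the means are not promised. A union bound solves $M\ge n$ copies of $\inst$ with about $MH\ln M$ samples. The true instance-wise cost is as follows.

\begin{Corollary}\label{cor:sum}
Let $M\ge3n$. Consider algorithms that, on \emph{every} $M$-tuple of instances with parameters $n,k$, return all $M$ answers correctly with probability at least $0.9$. The infimum, over these algorithms, of the expected number of samples on $M$ independently shuffled copies of $\inst$ is within a factor $O(\ln\ln n)$ of $M\Phi(\inst,1/M)$.
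\end{Corollary}

We leave two points open. We do not show that the factor $\ln\ln n$ in Theorem~\ref{theo:ub} is necessary. For $1/n<\delta\le1/4$, majority voting extends our bounds only with a further gap of $O(\ln n/\ln\delta^{-1})$.

\begin{table}[t]
\caption{Bounds on $K(\inst,\delta)$. Tildes hide doubly-logarithmic factors.}\label{tab:prev}
\begin{center}
\begin{tabular}{lll}
{\bf Source}&{\bf Scope}&{\bf Sample Complexity}\\\hline
\cite{CZ15}&two distinct means, $\delta\to0$&$\Theta(\min(k,n-k)\Delta_k^{-2}\ln\delta^{-1})$\\
\cite{SJR17}&$k=1$&$\widetilde\Theta(\Delta_1^{-2}\ln\delta^{-1}+H)$\\
\cite{CLQ17,SJR17}&all $k$&$\Omega(H+\hbig+\hsma)$\\
\cite{CLQ17}&all $k$&$\widetilde O(H\ln\delta^{-1}+\hbig+\hsma)$\\
This paper&all $k$, $\delta\le1/n$&$\widetilde\Theta(\Phi(\inst,\delta))$
\end{tabular}
\end{center}
\end{table}

\subsection{Related Work}

\textbf{Known means.} Selection with known parameter values goes back at least to Bechhofer, Kiefer and Sobel~\cite{BKS68}. Mannor and Tsitsiklis~\cite{MT04} found the worst-case rate $\eps^{-2}(n+\ln\delta^{-1})$ for selecting one $\eps$-optimal arm. The closest work is that of Simchowitz, Jamieson and Recht~\cite{SJR17}, who treat $k=1$ instance by instance.\footnote{Their per-arm bound for general $k$ is displayed with a $\ln\delta^{-1}$ term for every arm. As their own upper bound for $k=1$ shows, that term needs correctness on other lists of means.} Cohen-Addad, Mallmann-Trenn and Mathieu~\cite{CMM20} study instance optimality for top-$k$ selection under a different noise model.

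\textbf{Vanishing error.} As $\delta\to0$ on a fixed instance, the theory of Chernoff~\cite{Che59} (see also~\cite{GK16}) describes the complexity by a linear program with one constraint per wrong permutation. It does not account for the cost of finding the arms to be verified. Cohen and Zhao~\cite{CZ15} solve the case of two distributions, where verifying one side is optimal. Karnin~\cite{Kar16} separates search from verification in other structured bandit problems.

\textbf{Unknown means.} For $k=1$, the instance-wise complexity was recently determined up to constants by the proof of the gap-entropy conjecture~\cite{AKL26,YZZ26}. Those results require correctness on all instances, so they contain the term $H\ln\delta^{-1}$.

\section{PRELIMINARIES}

\textbf{Search costs.} The following fact is used to split the search cost of an arm.

\begin{Fact}\label{fact:s}
$s(b,U)$ is nondecreasing in $U$, and $s(b,U\cup U')\le s(b,U)+s(b,U')$ for disjoint $U,U'$.
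\end{Fact}

Monotonicity is immediate. For the inequality, suppose that $q_1$ of the $q$ nearest arms lie in $U$ and $q_2$ lie in $U'$, and use $\ln(1+q)\le\ln(1+q_1)+\ln(1+q_2)$.

\textbf{Kullback-Leibler divergence.} Suppose that two sequential experiments $P$ and $Q$ differ only in the conditional means of some unit-variance Gaussian samples. By the chain rule, $\KL(P,Q)$ is half the $P$-expectation of the sum of the squared differences of these means, taken over the samples drawn (see~\cite{KCG16}).

\textbf{Change of distribution.} We use the Donsker--Varadhan inequality: for bounded $f$,
\begin{equation}\label{eq:dv}
\Ex_P[f]\le\KL(P,Q)+\ln\Ex_Q[e^f].
\end{equation}

\section{LOWER BOUND}

Fix an informed algorithm $\alg$ with error at most $\delta$ and expected number of samples $T<\infty$. We may assume that $\alg$ begins by shuffling its input. Its behavior then does not depend on the input order, and we name the arms by rank. Let $\tau_i$ be the number of samples of arm $i$, and put
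\[
t_i=\Ex[\tau_i]+T/n,\qquad\text{so that}\quad\textstyle\sum_it_i=2T.
\]
Let $\eta=10^{-5}$. The problem is symmetric under $\mu\mapsto1/2-\mu$, which exchanges top and bottom. We state definitions for the bottom side and use their mirror images on the top side.

\subsection{Moves}

A wrong answer corresponds to a cyclic reassignment of means that involves both sides. Such a cycle may be long, with each arm shifting only slightly. We build it from \emph{moves}. The move from a nonempty set $U$ to a rank $b\notin U$ has length
\[
\lambda(U,b)=\min\left\{\min_{w\in U}\frac{t_w(\mu_w-\mu_b)^2}{L},\ \frac{t_b}{s(b,U)}\right\}.
\]
The first term is small if some arm of $U$ is sampled too little to exclude the mean $\mu_b$. The second is small if $b$ is sampled so little that some arm of $U$ is likely to be treated like $b$. Note that $\lambda(U,b)$ is nonincreasing in $U$.

A \emph{window} is an interval $W=[a:z]$ with $a\le k<z$. A \emph{descent} of $W$ is a sequence $k<b_1<\dots<b_p\le n$ with $b_p\ge z$. Its length is
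\[
\lambda([a:k],b_1)+\sum_{h=2}^p\lambda([k+1:b_{h-1}],b_h).
\]
An \emph{ascent} is the mirror image of a descent.

\begin{Lemma}\label{lem:cross}
For every window, either all descents or all ascents have length greater than $4\eta$.
\end{Lemma}

For $k<c\le c'\le n$, let $D(c,c')$ be the minimum of $\sum_{h=1}^p\lambda([k+1:b_{h-1}],b_h)$ over all sequences $c=b_0<\dots<b_p\le n$ with $p\ge0$ and $b_p\ge c'$. Then $D$ is nonincreasing in $c$, is nondecreasing in $c'$, and satisfies the triangle inequality. The cost of a cut $c>k$ to a bottom arm $i$ is
\[
\kappa(i,c)=\begin{cases}L/(\mu_i-\mu_{c+1})^2,&i\le c,\\ s(i,[k+1:c]),&i>c.\end{cases}
\]
On either side of $i$, it does not increase as $c$ moves away from $i$.

\begin{Lemma}\label{lem:cuts}
There is a set $\cuts\subseteq[k+1:n-1]$ of proper cuts with two properties.
\begin{enumerate}
\item For every $b>k$, the least $\bar b\in\cuts\cup\{n\}$ with $\bar b\ge b$ satisfies $D(b,\bar b)\le3\eta$.
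\item The numbers $\kappa_i=\max_{c\in\cuts}\kappa(i,c)$, taken as zero if $\cuts=\emptyset$, satisfy $\sum_{i>k}\kappa_i=O(T\ln\ln n)$.
\end{enumerate}
\end{Lemma}

\subsection{Proof of Theorem \ref{theo:lb}}

We first deduce the theorem from these two lemmas.

\begin{proof}[Proof of Theorem \ref{theo:lb}]
Apply Lemma~\ref{lem:cuts} on both sides, which defines $\kappa_i$ for all $i$. We build a schedule starting from $[1:n]$. Let $[a:z]$ be the current window. By Lemma~\ref{lem:cross} and symmetry, assume that all its descents are longer than $4\eta$.

If no $b>k$ has $\lambda([a:k],b)\le\eta$, set $c=k$. Otherwise take the largest such $b$ and set $c=\bar b$. In this case $c<z$, since otherwise there would be a descent of length at most $\eta+3\eta$. Hence $c\in\cuts$. In both cases we keep $[a:c]$ and discard $O=[c+1:z]$. The schedule ends when $c=k$, which must happen since the window shrinks.

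By the choice of $c$, we have $\lambda([a:k],b')>\eta$ for every $b'>c$. Therefore $Lv(i,O)\le t_i/\eta$ for $i\in[a:k]$, and $s(b',[a:k])\le t_{b'}/\eta$ for $b'\in O$. For $i\in[k+1:c]$ we have $Lv(i,O)=\kappa(i,c)\le\kappa_i$. By Fact~\ref{fact:s}, $s(b',[a:c])\le t_{b'}/\eta+\kappa_{b'}$ for $b'\in O$. Each arm contributes at most one term to $V$ and one to $S$, so
\[
\Phi(\inst,\delta)\le VL+S\le2\sum_i(t_i/\eta+\kappa_i)=O(T\ln\ln n).\qedhere
\]
\end{proof}

\subsection{Reduction to a Single Cycle}

The proof of Lemma~\ref{lem:cross} has two ingredients. The first concerns a fixed wrong permutation.

\begin{Lemma}\label{lem:cycle}
Let $\pi$ be a permutation with $\pi([1:k])\ne[1:k]$, and let $A_\pi=\sum_i\tau_i(\mu_{\pi(i)}-\mu_i)^2$. Then $\Ex[e^{-A_\pi/2}]\le2\sqrt\delta$.
\end{Lemma}

\begin{proof}
Let $\xi_i$ be the sum of the samples of arm $i$ minus $\tau_i\mu_i$, and let
\[
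Z_\pm=\exp\Big(\pm\sum_i(\mu_{\pi(i)}-\mu_i)\xi_i-A_\pi/2\Big).
\]
Both are stopped exponential martingales, so $\Ex[Z_-]\le1$. Let $\mathcal E$ be the event that $\alg$ returns $[1:k]$. The variable $Z_+$ is the likelihood ratio of the input in which arm $i$ has mean $\mu_{\pi(i)}$. On that input $\mathcal E$ is an error, so $\Ex[Z_+\mathbf 1_{\mathcal E}]\le\delta$. Since $e^{-A_\pi/2}=\sqrt{Z_+Z_-}$, the Cauchy--Schwarz inequality gives $\Ex[e^{-A_\pi/2}\mathbf 1_{\mathcal E}]\le\sqrt\delta$. The complement of $\mathcal E$ contributes at most $\delta$.
\end{proof}

The second says that an algorithm cannot sample all arms of a set heavily while sparing a nearby arm. It makes no use of correctness. We prove it in Appendix~\ref{app:lb}.

\begin{Lemma}[Look-alikes]\label{lem:look}
Let $0<d\le1/2$. Let $U$ be a nonempty set of arms whose means are within $d$ of $\mu_b$, where $b\notin U$. There is a nonempty $U'\subseteq U$ such that
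\[
F=-\ln\Big(\frac1{|U'|}\sum_{w\in U'}e^{-\tau_wd^2/2}\Big)\quad\text{satisfies}\quad\Ex\big[\min\{F,\ln(1+|U|)\}\big]\le123\,t_bd^2.
\]
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:cross}]
Suppose that $[a:z]$ has a descent and an ascent, each of length at most $4\eta$. List all their moves as $(U_h,b_h)$. For each $h$ there is a nonempty $U_h'\subseteq U_h$ such that
\begin{equation}\label{eq:move}
F_h=-\ln\Big(\frac1{|U'_h|}\sum_{w\in U'_h}e^{-\tau_w(\mu_w-\mu_{b_h})^2/2}\Big)\quad\text{satisfies}\quad\Ex[\min\{F_h/L,1\}]\le123\,\lambda(U_h,b_h).
\end{equation}
Indeed, if the first term of $\lambda$ attains the minimum, a singleton works. Otherwise let $q$ attain the maximum in $s(b_h,U_h)$. Apply Lemma~\ref{lem:look} to the $q$ nearest arms with $d=d_q(b_h,U_h)>0$, and use $\ln(1+q)\le\ln n\le L$.

Fix any choice of sources $w_h\in U_h'$. For each $h$, draw an arc from $w_h$ to every rank between $w_h$ and $b_h$, including $b_h$. By induction along the descent, its first source reaches all of $[k+1:z]$. In particular it reaches the first source of the ascent, and by symmetry the converse holds too. So some arc from a top rank to a bottom rank lies on a closed walk, and hence on a simple cycle.

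Let $\pi$ send each vertex of this cycle to its successor and fix all other ranks. Then $\pi([1:k])\ne[1:k]$. Distinct arcs of the cycle have distinct tails, so they come from distinct moves. Thus $A_\pi\le\sum_h\tau_{w_h}(\mu_{w_h}-\mu_{b_h})^2$. The permutation depends only on the sources, so Lemma~\ref{lem:cycle} applies. Averaging over independent uniform sources gives
\[
\Ex\big[e^{-\sum_hF_h}\big]\le2\sqrt\delta.
\]
As $\delta\le1/16$, Markov's inequality yields $\Pr[\sum_hF_h<L/8]\le2\delta^{3/8}<0.71$. On the other hand, \eqref{eq:move} yields $\Pr[\sum_hF_h\ge L/8]\le8\cdot123\cdot8\eta<0.08$. This is a contradiction.
\end{proof}

\subsection{Reduction to a Single Cut}

Lemma~\ref{lem:cuts} follows from a rounding statement, also proved in Appendix~\ref{app:lb}. Cutting along level sets of a distance function is standard for feedback set problems~\cite{ENSS98}. The difficulty here is that an arm pays for every cut near it, at every scale.

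\begin{Lemma}[Rounding]\label{lem:round}
If $k<g<g'\le n$ and $D(g,g')\ge\eta$, there is a random proper cut $c\in[g:g'-1]$ such that $\Ex[\kappa(i,c)]=O(t_i\ln\ln n)$ for every $i>k$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:cuts}]
Let $g_1=k+1$, and let $g_{h+1}$ be the least rank with $D(g_h,g_{h+1})\ge\eta$, for as long as one exists. This divides the bottom ranks into zones $[g_h:g_{h+1}-1]$ and a last zone that ends at $n$. Within a zone, $D<\eta$. In each zone except the last, draw one cut by Lemma~\ref{lem:round}. Let $\cuts$ consist of these cuts and of all \emph{heavy} cuts, meaning those $c>k$ with $D(c,c+1)\ge\eta$.

Every zone meets $\cuts\cup\{n\}$, so $\bar b$ lies in the zone of $b$ or in the next one. In the latter case the cut between the two zones is not in $\cuts$, and so is not heavy. The triangle inequality gives the first property.

A heavy cut $c$ has $\lambda([k+1:c],b)\ge\eta$ for all $b>c$. It is therefore proper, and $\kappa(i,c)\le t_i/\eta$ for all $i>k$. By monotonicity, the maximum of $\kappa(i,c)$ over the drawn cuts is attained in the zone of $i$ or an adjacent zone. Hence $\Ex[\kappa_i]=O(t_i\ln\ln n)$, and some outcome of the draws has the second property.
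\end{proof}

\section{UPPER BOUND}

\subsection{Building Blocks}

Fix a schedule and let $\Psi=VL+S\ln\ln n$. Each arm contributes at least $4\ln2$ to $\Psi$, so $\Psi\ge n$. Let $C\ge3$ be a constant to be chosen, and put
\[
N_r=2^r\lceil\Psi/n\rceil,\qquad R=\lceil\log_2(Cn)\rceil,\qquad\beta=\ln(2R+2).
\]
Let $\hat\mu_{A,r}$ be the average of the first $N_r$ samples of arm $A$. Samples are drawn when first needed and are reused afterwards.

We describe a step $j$ in which $O_j$ has smaller means than $W_j$; the other case is its mirror image. Write $c=c_j$. Arm $A$ is \emph{certified} at index $r$ if
\[
\hat\mu_{A,r}-\sqrt{2(\beta+3L)/N_r}>\mu_{c+1}.
\]
It is \emph{$\ell$-deferred} at index $r$ if
\[
\hat\mu_{A,r}+\sqrt{2(\beta+\ell+2\ln q)/N_r}<\mu_{c+1-q}\qquad\text{for all }1\le q\le|W_j|.
\]

\subsection{Algorithm}

\algo{} repeats the following attempt, with fresh samples, until one returns an answer. An attempt is aborted just before it would exceed $C\Psi$ samples.

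\begin{algorithm}[h]
\caption{One attempt of \algo{}}
$X_0\leftarrow$ all arms\;
\For{$j=1$ \KwTo $m$}{
  $X_j\leftarrow\emptyset$; $\ell\leftarrow0$\;
  \While{$|X_j|<|W_j|$}{
    $\ell\leftarrow\ell+1$\;
    \ForEach{$A\in X_{j-1}\setminus X_j$, as long as $|X_j|<|W_j|$}{
      find the least $r\ge0$ at which $A$ is certified or $\ell$-deferred\;
      \lIf{$A$ is certified at $r$}{add $A$ to $X_j$}
    }
  }
}
match $X_{j-1}\setminus X_j$ with $O_j$ for each $j$, and $X_m$ with $W_m$\;
\Return the union of the sets matched with top ranks\;
\end{algorithm}

A deferred arm is examined again in the next pass, under a stricter test. For fixed $r$, no arm is $\ell$-deferred once $\ell$ is large, so every attempt returns or is aborted.

\subsection{Observations}

In the analysis we again name arms by rank. Let
\[
Y_i=\max\Big\{0,\ \max_{0\le r\le R}N_r(\hat\mu_{i,r}-\mu_i)^2/2-\beta\Big\}.
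\]
The sub-Gaussian tail bound gives $\Pr[Y_i>y]\le e^{-y}$ for $y\ge0$. Let $\good$ be the event that $Y_i\le3L$ for all $i$. Let $\ell_j$ be the least positive integer with $Y_{c_j+1-q}\le\ell_j+2\ln q$ for all $q\le|W_j|$. Union bounds give the following.

\begin{Observation}\label{obs:good}
$\Pr[\good]\ge1-n\delta^3\ge1-\delta/16$, and $\Pr[\ell_j>\ell]\le2e^{-\ell}$ for all integers $\ell\ge1$.
\end{Observation}

The next statements follow by substituting $|\hat\mu_{i,r}-\mu_i|\le\sqrt{2(\beta+Y_i)/N_r}$ into the two tests.

\begin{Observation}\label{obs:tests}
On $\good$, the following hold in step $j$ for $r\le R$.
\begin{enumerate}
\item No arm of $O_j$ is certified, and no arm of $W_j$ is $\ell_j$-deferred.
\item An arm $i\in W_j$ is certified whenever $N_r>8(\beta+3L)v(i,O_j)$.
\item For $\ell\le\ell_j$, an arm $b\in O_j$ is $\ell$-deferred whenever $N_r>8\max_q(\beta+\ell_j+Y_b+2\ln q)/d_q(b,W_j)^2$. This threshold is at most $16(1+\beta+\ell_j+Y_b)s(b,W_j)$.
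\end{enumerate}
\end{Observation}

\subsection{Correctness}

\begin{Lemma}\label{lem:correct}
An attempt returns a wrong answer with probability at most $\delta/16$.
\end{Lemma}

\begin{proof}
Since $N_R\ge C\Psi$, an attempt uses only indices $r\le R$. Suppose that $\good$ holds and $X_{j-1}=W_{j-1}$. Only arms of $W_j$ can enter $X_j$, and the step ends when $|X_j|=|W_j|$. So $X_j=W_j$ after every completed step, and any answer returned is correct.
\end{proof}

\subsection{Sample Complexity}

\begin{Lemma}\label{lem:sample}
For a large enough absolute constant $C$, an attempt returns with probability at least $1/2$.
\end{Lemma}

\begin{proof}
The least $N_r$ exceeding a number $x$ is at most $N_0+2x$. Let
\[
Z=nN_0+16(\beta+3L)V+32\sum_j\sum_{b\in O_j}(1+\beta+\ell_j+Y_b)\,s(b,W_j).
\]
Suppose that $\good$ holds and $Z\le C\Psi$. By Observation~\ref{obs:tests}, step $j$ ends by pass $\ell_j$. Since samples are reused, the attempt needs at most $Z$ of them in total and is not aborted.

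We have $nN_0\le2\Psi$, $\Ex[\ell_j+Y_b]=O(1)$, $\beta=O(\ln C\cdot\ln\ln n)$ and $\ln\ln n\le L$. Thus $\Ex[Z]=O(\Psi\ln C)$, which is at most $C\Psi/4$ for large $C$. By Markov's inequality, the attempt returns with probability at least $3/4-\delta/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:ub}]
Attempts are independent. By Lemmas~\ref{lem:correct} and~\ref{lem:sample}, the error probability is at most $\delta/8$ and the expected number of samples is at most $2C\Psi$.
\end{proof}

\appendix

\section*{Organization of the Appendix}

Appendix~\ref{app:ex} constructs the instances of Theorem~\ref{theo:ex}. Appendix~\ref{app:lb} proves the Look-alikes and Rounding lemmas. Appendix~\ref{app:sum} proves Corollary~\ref{cor:sum}.

\section{Specific \bestk{} Instances}\label{app:ex}

We describe an arm by a \emph{position} $y\in[-1,1]$, its mean being $(1-y)/4$. The top arms are those with negative position. Measuring distances between positions changes all costs by the same constant factor.

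\subsection{Proof of Theorem \ref{theo:ex}(1)}

For a large even integer $g$, let $\inst'$ have $g^4$ arms at $-1/g$, one arm at each multiple of $g^{-3}$ in $[0,1)$, and $g^6$ arms at $1$. Then $n=\Theta(g^6)$. If the first cut of a schedule is not $k$, it separates positions at distance $g^{-3}$. If it is $k$, then $W_1$ contains either all top arms or all arms at $1$. In each case $V=\Omega(g^6)$, and Theorem~\ref{theo:lb} applies.

Obtain $\inst$ by moving the arms in $(1/2,1)$ to $1/2$. This shrinks each gap by a factor of at most two. Discard first the arms at $1$, and then the top arms. This schedule has
\[
V=O\Big(g^4+\sum_{j\ge0}(g^{-1}+jg^{-3})^{-2}\Big)=O(g^4),\qquad S=O(g^6\ln n),
\]
and Theorem~\ref{theo:ub} applies. Both one-cut schedules of $\inst$ still have $V=\Omega(g^6)$. \qed

\subsection{Proof of Theorem \ref{theo:ex}(2)}

For $0\le j\le m$ and a large integer $g$, place a cluster $G_j$ of $g^{2(m-j)}$ arms at $(-g)^{-j}$. Then $n=\Theta(g^{2m})$. Discarding $G_0,\dots,G_{m-1}$ in turn gives $V=O(mg^{2m-2})$. In any schedule, $G_j$ and $G_{j+1}$ are eventually separated, since they lie on opposite sides. With fewer than $m$ cuts, there must be a $j$ for which $G_{j+1}$ is discarded while $G_j$ stays. Then $G_j$ contributes $\Omega(g^{2(m-j)}g^{2j})=\Omega(g^{2m})$ to $V$. \qed

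\subsection{Proof of Theorem \ref{theo:ex}(3)}

We use a crude form of Chernoff's upper bound~\cite{Che59}.

\begin{Fact}\label{fact:lp}
Suppose that $x_i\ge0$ and $\sum_ix_i(\mu_{\pi(i)}-\mu_i)^2\ge1$ whenever $\pi([1:k])\ne[1:k]$. Then $\limsup_{\delta\to0}K(\inst,\delta)/L\le16\sum_ix_i$.
\end{Fact}

\begin{proof}
Using a number of samples independent of $\delta$, guess a ranking that is right up to ties with probability $3/4$. Take $n_i=\lceil8Lx_i\rceil+1$ fresh samples of the arm with guessed rank $i$. Accept if the vector $(\sqrt{n_i}(\hat\mu_i-\mu_i))_i$ has norm at most $2\sqrt n$, and otherwise restart. A right guess is accepted with probability at least $3/4$. If the guessed top set is wrong, the vector is a standard Gaussian shifted by at least $\sqrt{8L}$ in norm. For small $\delta$ it is then accepted with probability at most $\delta/2$.
\end{proof}

\textbf{A tree of intervals.} Let $J$ be large, $h=16^J$ and $\eps=4^{-Jh-1}$. The root is $[1/2,3/4]$. A node $Q=[x,x+l]$ of depth less than $h$ has the children
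\[
Q_j=[x+2\cdot4^{-j}l,\ x+3\cdot4^{-j}l],\qquad1\le j\le J.
\]
All endpoints are multiples of $\eps$. The root has mass $1$, and $Q_j$ receives the fraction $\gamma16^{-j}$ of the mass of $Q$, where $\gamma\in[15,16]$ normalizes. A node of depth $e$ thus has mass $16\gamma^e|Q|^2$.

Call the leaf reached by the choices $j_1,\dots,j_h$ \emph{typical} if $\sum_e16^{j_e}\ge9hJ$. For a leaf drawn according to mass, this sum has mean at least $15hJ$ and variance at most $18h^2$. By Chebyshev's inequality, the typical leaves have total mass at least $1/2$.

\textbf{The instance.} Each typical leaf with left endpoint $x$ defines a \emph{hole} $(x,x+\eps)$. The instance has four kinds of arms:
\begin{itemize}
\item $h^2$ top arms at $-\eps$;
\item one \emph{grid} arm at each multiple of $\eps/h$ in $[0,1]$ outside the holes;
\item a \emph{cluster} of $(|Q|/\eps)^2$ arms at the left endpoint of each internal node $Q$;
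\item $(h/\eps)^2$ \emph{far} arms at $1$.
\end{itemize}
Then $\ln n=O(Jh)$, so $\ln\ln n=O(J)$.

\textbf{Every schedule is expensive.} If the first cut is $k$, or separates positions at distance $\eps/h$, then $V=\Omega(h^2/\eps^2)$. Otherwise it lies in the hole of a typical leaf. If that leaf descends from $Q_j$, the cluster of $Q$ contributes at least $(|Q|/\eps)^2/(3\cdot4^{-j}|Q|)^2=16^j/(9\eps^2)$. Summing over the ancestors gives at least $hJ/\eps^2$. Hence $\Phi=\Omega(LhJ/\eps^2)$.

\textbf{Feasible weights.} Let $\nu$ put the mass of each typical leaf at the right end of its hole. Give the far arms weight zero. Give any other arm, at position $y$, the weight $f(y)=\sup_{r>0}\nu((y,y+r])/r^2$, plus $(y+\eps)^{-2}$ if it is a bottom arm.

A wrong permutation $\pi$ sends some bottom arm to a top rank. If this arm is not far, its weight times its squared displacement is at least $1$. If it is far, follow $\pi$ from that top rank to the first far arm. Along the way $\nu((-\infty,y])$ rises by at least $1/2$, and each increment is at most the weight of the moving arm times its squared displacement. So a constant multiple of the weights satisfies the hypothesis of Fact~\ref{fact:lp}.

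\textbf{Total weight.} We show that it is $O(h/\eps^2)$, which completes the proof. Note that
\[
\sum_{i\ge0}(\eps+i\eps/h)^{-2}=O(h/\eps^2)\qquad\text{and}\qquad\sum_Q|Q|^2=O(1).
\]
These bound the terms $(y+\eps)^{-2}$. The first also bounds the sum of $f$ over the grid, because $f(y)\le\sum_{z>y}\nu(\{z\})(z-y)^{-2}$ and every atom is at least $\eps$ from the grid points to its left. The top arms have total weight at most $4h^2$.

It remains to treat the cluster of a node $Q$ of depth $e$ with left endpoint $x$. Fix $r>0$. Among $Q$ and its ancestors, let $Q'$ be the deepest that contains all atoms in $(x,x+r]$, and let $x'$ be its left endpoint. We claim that $x-x'\le r$. This is trivial if $Q'=Q$. Otherwise $x$ lies in a child $Q'_j$ and $(x,x+r]$ meets another child, so $r\ge5|Q'_j|\ge x-x'$.

Thus the atoms lie in children of $Q'$ that meet $[x',x'+2r]$. Such children have length at most $r$, so their total mass is $O(\gamma^er^2)$. Therefore $f(x)=O(\gamma^e)$, and the cluster has weight $O(\eps^{-2})$ times the mass of $Q$. Each of the $h$ depths contributes $O(\eps^{-2})$. \qed

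\section{Missing Proofs in Section 3}\label{app:lb}

\subsection{Proof of Lemma \ref{lem:look}}

Step 1 is a swapping argument in the spirit of~\cite{SJR17}. Step 2 borrows two devices from~\cite{CLQ17}: passing to a dense subset of the arms, and letting an arm change its distribution after a fixed number of samples.

\textbf{Step 1: One look-alike.} We show that every $w\in U$ satisfies
\begin{equation}\label{eq:one}
\Ex[\min\{\tau_wd^2,1\}]\le6t_bd^2.
\end{equation}
Stop the run once $w$ and $b$ together have been sampled $\lceil d^{-2}\rceil$ times, unless it ends earlier. Let $\sigma_w,\sigma_b$ be their counts at that time, and let $P$ be the law of the stopped run. Let $P'$ be its law when the two means are exchanged. Since $\alg$ shuffles its input, the exchange swaps the roles of $\sigma_w$ and $\sigma_b$. Apply \eqref{eq:dv} to $(P',P)$ with $f=d^2\sigma_b\in[0,5/4]$, a range on which $e^f\le1+2f$. This gives
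\[
d^2\Ex[\sigma_w]\le\tfrac12d^2\Ex[\sigma_w+\sigma_b]+2d^2\Ex[\sigma_b].
\]
So $\Ex[\sigma_w]\le5\Ex[\sigma_b]\le5t_b$. Since $\min\{\tau_w,d^{-2}\}\le\sigma_w+\sigma_b$, we obtain \eqref{eq:one}.

If $|U|<81^2$, then $\ln(1+|U|)<9$, and \eqref{eq:one} proves the lemma with $U'$ a singleton. From now on assume $u=\lfloor\sqrt{|U|}\rfloor\ge81$. Note that $\ln(1+|U|)\le3\ln u$.

\textbf{Step 2: Two experiments.} By the pigeonhole principle, some $u$ arms of $U$ have means in an interval of length $2d/u$. Let $U'$ consist of these arms, and let $\mu_*$ be one of their means. Put $N=\lceil d^{-2}\ln u\rceil$, so that $\ln u\le Nd^2\le2\ln u$.

Place the arms of $U'\cup\{b\}$ in their $u+1$ input slots uniformly at random, and let $x^*$ be the slot of $b$. This does not change the law of $(\tau_i)$. One of these slots \emph{overflows} when its $(N+1)$-st sample is requested. It then receives a label from $U'$, and all its later samples have the mean of that label. Before $x^*$ overflows, the label is the arm placed in the slot. From the overflow of $x^*$ on, labels are uniform among those not yet issued, and the run halts if a label is needed and none is left. Arms outside $U'\cup\{b\}$ are unchanged.

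In experiment $Q$, the first $N$ samples of each of these slots have mean $\mu_*$. In experiment $\widetilde P$, they have the mean of the arm in the slot if drawn before $x^*$ overflows, and mean $\mu_*$ otherwise. Runs are allowed to be infinite.

Until $x^*$ overflows, $\widetilde P$ is the true experiment. Afterwards it follows the same rules as $Q$. We have $\min\{\tau_w,N\}d^2\le2\ln u\cdot\min\{\tau_wd^2,1\}$, so the chain rule and \eqref{eq:one} give
\[
\KL(\widetilde P,Q)\le\frac{t_bd^2}2+\frac{2d^2}{u^2}\sum_{w\in U'}\Ex[\min\{\tau_w,N\}]\le\Big(\frac12+\frac{24\ln u}u\Big)t_bd^2\le9.5\,t_bd^2.
\]

\textbf{Step 3: Change of distribution.} Under $Q$, the samples depend on the placement only through the labels. Given $x^*$ and the past, each new label is uniform among the unused ones, whether or not $x^*$ has overflowed. Hence the run is independent of $x^*$.

For a slot $x$ that is sampled $n_x$ times, let $\omega_x=\exp(-\min\{n_x,N\}d^2/2)$. Let $\bar\omega$ be the average of the $u+1$ numbers $\omega_x$, and let $\bar F=-\ln\bar\omega\ge0$. By independence, $\Ex_Q[\omega_{x^*}/\bar\omega]=1$. Now \eqref{eq:dv} with $f=\ln(\omega_{x^*}/\bar\omega)$ gives
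\[
\Ex_{\widetilde P}[\bar F]\le\KL(\widetilde P,Q)+t_bd^2/2\le10\,t_bd^2.
\]
In the true experiment we therefore have $\Ex[\bar F\,\mathbf 1\{\tau_b\le N\}]\le10\,t_bd^2$.

\textbf{Step 4: Remove the truncation.} Since $e^{-Nd^2/2}\le u^{-1/2}$, an arm $w\in U'$ in slot $x$ satisfies $1-e^{-\tau_wd^2/2}\le(1-\omega_x)/(1-u^{-1/2})$. Averaging over $U'$ gives
\[
1-e^{-F}\le\frac{u+1}{u(1-u^{-1/2})}(1-\bar\omega)\le(1+3u^{-1/2})(1-\bar\omega).
\]
If $\bar\omega\ge3u^{-1/2}$, the right side is at most $1-\bar\omega^2$, so $F\le2\bar F$. Otherwise $\bar F\ge\frac12\ln u-\ln3\ge\frac14\ln u$. In both cases $\min\{F,3\ln u\}\le12\bar F$. Finally, $\Pr[\tau_b>N]\le t_bd^2/\ln u$, and so
\[
\Ex[\min\{F,3\ln u\}]\le120\,t_bd^2+3\,t_bd^2.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:round}}

\textbf{Step 1: A measure on cuts.} Let $\nu(c)=D(g,c+1)-D(g,c)$ for $g\le c<g'$, and $\nu(c)=0$ otherwise. The total mass is $|\nu|=D(g,g')\ge\eta$. For $k<c<b\le n$ we have
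\[
\nu([c:b-1])\le\lambda([k+1:c],b).
\]
Indeed, the left side is zero or telescopes to at most $D(\max\{c,g\},\min\{b,g'\})\le D(c,b)$.

For a bottom arm $i$, let $\nu_i(c)$ be the mass of the cuts from $i$ to $c$. That is, $\nu_i(c)=\nu([i:c])$ if $i\le c$, and $\nu_i(c)=\nu([c:i-1])$ if $i>c$. The two terms of $\lambda$ give, in the two respective cases,
\begin{equation}\label{eq:weak}
\nu_i(c)\le t_i/\kappa(i,c).
\end{equation}
In particular $\nu(c)\le t_c(\mu_c-\mu_{c+1})^2/L$. Below we consider only cuts of positive mass, and these are proper.

Place cut $c$ at $p_c=(\mu_c+\mu_{c+1})/2$, and let $\rho_i(c)=|p_c-\mu_i|$. The distance from $\mu_i$ to the nearest mean across the cut lies between $\rho_i(c)$ and $2\rho_i(c)$. So $\kappa(i,c)\rho_i(c)^2$ lies in $[L/4,L]$ if $i\le c$, and in $[\frac14\ln2,\ln n]$ if $i>c$. For cuts $c,c'$ on the same side of $i$, it follows that
\begin{equation}\label{eq:ratio}
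\kappa(i,c)\rho_i(c)^2\le6\ln n\cdot\kappa(i,c')\rho_i(c')^2.
\end{equation}

\textbf{Step 2: Regular cuts.} Let $r_0=\sqrt{\eta L/(32T)}$ and $r_1=\sqrt{nL/T}$. Let $\mathcal R$ consist of the radii $r_0,2r_0,4r_0,\dots$ that are at most $2r_1$. Their number is $M=O(\ln n)$. Let $B(c,r)$ be the mass of the cuts $c'$ with $|p_{c'}-p_c|<r$. Call $c$ \emph{regular} if $\mu_c-\mu_{c+1}\ge2r_0$ and
\[
B(c,r')\le8M^2(r'/r)\,B(c,r)\qquad\text{for all }r\le r'\text{ in }\mathcal R.
\]
The cuts that fail the first condition have mass at most $\sum_c4t_cr_0^2/L\le\eta/4$. For the second condition, fix $r\le r'$ and note that
\[
\sum_c\nu(c)\frac{B(c,r')}{B(c,r)}=\sum_{c'}\nu(c')\sum_{c:\,|p_c-p_{c'}|<r'}\frac{\nu(c)}{B(c,r)}\le\frac{2r'}r|\nu|.
\]
Here we cover the range of the inner sum by $2r'/r$ half-open intervals of length $r$, each of which contributes at most $1$. By Markov's inequality and a union bound over the pairs of radii, the second condition fails on mass at most $|\nu|/4$.

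Thus the regular cuts have mass at least $\eta/2$. Draw one of them with probability proportional to $\nu$.

\textbf{Step 3: Decay away from an arm.} Fix $i$. A cut with $\rho_i(c)>r_1$ has $\kappa(i,c)\le L/r_1^2=T/n\le t_i$. Let $G$ be the set of regular cuts on one side of $i$ with $\rho_i(c)\le r_1$. It suffices to prove that $\sum_{c\in G}\nu(c)\kappa(i,c)=O(t_i\ln\ln n)$.

Assume that $G$ is nonempty. Let $c_0$ be its cut nearest to $i$, and let $\rho_0=\rho_i(c_0)\ge r_0$. For $c\in G$, write $\rho=\rho_i(c)$, and choose $r\in(\rho_0/2,\rho_0]$ and $r'\in(\rho,2\rho]$ from $\mathcal R$. Since $c_0$ is regular,
\[
\nu_i(c)\le B(c_0,r')\le32M^2(\rho/\rho_0)\,B(c_0,r).
\]
As $r\le\rho_0$, all cuts counted in $B(c_0,r)$ lie on the same side of $i$ as $c_0$. Let $c'$ be the farthest of them from $i$. Then $\rho_i(c')\le2\rho_0$, and \eqref{eq:weak} gives $B(c_0,r)\le\nu_i(c')\le t_i/\kappa(i,c')$. Applying \eqref{eq:ratio} first to $(c,c')$ and then to $(c_0,c)$, we get
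\begin{equation}\label{eq:decay}
\nu_i(c)\kappa(i,c)\le O(\ln^3n)\,\frac{\rho_0}{\rho}\,t_i\le O(\ln^4n)\sqrt{\frac{\kappa(i,c)}{\kappa(i,c_0)}}\;t_i.
\end{equation}

\textbf{Step 4: Sum over scales.} For $h\ge0$, let $G_h$ contain the cuts of $G$ with $\kappa(i,c)/\kappa(i,c_0)\in(2^{-h-1},2^{-h}]$. These sets partition $G$. If $c$ is the cut of $G_h$ farthest from $i$, then $G_h$ contributes at most $2\nu_i(c)\kappa(i,c)$. By \eqref{eq:weak} and \eqref{eq:decay},
\[
\sum_{c\in G}\nu(c)\kappa(i,c)\le2t_i\sum_{h\ge0}\min\big\{1,\ O(\ln^4n)\,2^{-h/2}\big\}=O(t_i\ln\ln n).
\]
This proves the lemma. \qed

\section{Proof of Corollary \ref{cor:sum}}\label{app:sum}

Write $\Phi=\Phi(\inst,1/M)$. Replacing $1/M$ by $3/M$ or by $1/(20M)$ changes $\Phi$ by at most a constant factor.

\textbf{Lower bound.} We use an embedding with aborts, as in direct sum theorems for query complexity~\cite{BB19}. Suppose that an algorithm takes $T$ samples in expectation on the $M$ copies. Given its transcript, the $M$ shuffles are independent. Let $e_j$ be the posterior probability that answer $j$ is wrong. Then $\Ex[\prod_j(1-e_j)]\ge0.9$, so $\Pr[\sum_je_j>1]\le0.1/(1-e^{-1})<1/6$.

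An informed algorithm can shuffle its input, use it as copy $j$ for a uniformly random $j$, and simulate the other copies. It returns answer $j$ if $e_j\le3/M$, and otherwise restarts. Each attempt takes $T/M$ real samples in expectation and returns with probability at least $1-1/6-1/3=1/2$. A returned answer is wrong with probability at most $3/M\le1/n$. So $K(\inst,3/M)\le2T/M$, and Theorem~\ref{theo:lb} applies.

\textbf{Upper bound.} Let $\theta=(\mu_k+\mu_{k+1})/2$. In attempt $a=1,2,\dots$, run \algo{} on every input instance, with the means of $\inst$, an optimal schedule, and error $1/(20M)$. Then test every arm with fresh samples. An arm passes at the first $r\ge0$ for which the average of $n_r=2^r\lceil H/n\rceil$ samples lies on its claimed side of $\theta$ by more than $\sqrt{2\ln(50\cdot2^a(r+1)^2)/n_r}$. Return the answers if all arms pass. Abort the attempt after $C'aM\Phi\ln\ln n$ samples, where $C'$ is a large constant.

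On any input, a wrong answer implies that some arm is not strictly on its claimed side of $\theta$. That arm passes with probability at most $2^{-a}/30$. So all attempts together err with probability at most $1/30$.

On copies of $\inst$, all answers of an attempt are right with probability at least $0.95$. Arm $i$ is then at least $\Delta_i/2$ from $\theta$ on its claimed side. Since $\Delta_i^{-2}\le H$, it passes after $O(H/n+a\Delta_i^{-2}\ln\ln n)$ samples in expectation. Moreover $H=O(\Phi)$, because arm $i$ contributes at least $\Delta_i^{-2}\ln2$ to the cost of any schedule. So each attempt returns with probability at least $1/2$, and the expected total is $O(M\Phi\ln\ln n)$.

To ensure termination on all inputs, alternate samples with any standard algorithm that solves all $M$ instances with error $0.05$, and return the first answer. \qed

\end{document}
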